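\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Ultimate Boundedness for Variable Gain Gradient Descent-based Reinforcement Learning with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra and Ghosh proposed a variable gain critic tuning law for optimal tracking with saturated inputs. Their main theorem asserts that the augmented state and the critic weight error are uniformly ultimately bounded (UUB), and that suitable gains make the residual set arbitrarily small. This paper gives a short proof of the first assertion, for every positive exponent in the variable gain. The conditions are those used in the original proof: the squared norm of the state decays at a uniform exponential rate under the optimal control, and a certain gain matrix is positive definite. The proof consists of two scalar differential inequalities, and needs no weight error dynamics, approximation error estimates or case analysis. The second assertion is shown to be false. Under the same conditions, the infimum over the gains of the ultimate bound on the weight error is exactly the norm of the ideal weight vector.
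\end{abstract}

\section{Introduction}

Optimal feedback for a nonlinear plant is governed by the Hamilton-Jacobi-Bellman (HJB) equation, which can seldom be solved in closed form. Reinforcement learning (RL) replaces its solution by a neural network (NN), called the critic. Abu-Khalaf and Lewis \cite{AL} handled saturating actuators in this way, using a non-quadratic control cost. Vamvoudakis and Lewis \cite{VL} tuned a critic and an actor together online. Modares and Lewis \cite{ML} treated constrained tracking by means of an augmented state and a discounted cost.

These schemes start from a stabilizing policy. To dispense with it, Dierks and Jagannathan \cite{DJ} added to the tuning law a term that is switched on whenever a Lyapunov function fails to decrease. Yang et al.\ \cite{YLW} used such a term for robust tracking, and Liu et al.\ \cite{Liu} for regulation with input constraints. Mishra and Ghosh \cite{MG} adapted the law of \cite{Liu} to tracking and let its learning rate depend on the HJB error. Their main result, Theorem 4.1 of \cite{MG}, makes two assertions:
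\begin{itemize}
\item[(A)] the augmented state and the critic weight error are uniformly ultimately bounded (UUB);
\item[(B)] the residual set can be made arbitrarily small through the gains $K_1,K_2$ and the exponent $k_2$.
\end{itemize}

The proof in \cite{MG} follows \cite{Liu}, as does that of the companion paper \cite{MG2}. It expands the HJB equation about the ideal weights, derives the dynamics of the weight error, and differentiates a joint Lyapunov function. It then treats the two positions of the switch separately, solving a cubic inequality in each. The present paper bounds the state first and the weights afterwards. Its main features are the following.

(i) Assertion (A) is proved in two steps, under the Lyapunov and gain conditions used in the proof in \cite{MG} (Assumptions \ref{as:lyap} and \ref{as:gain} below). Saturation bounds the state whatever the critic does. The weights are then bounded by measuring them from the origin instead of from their ideal value. The bounds are explicit and global, and hold for every $k_2>0$.

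(ii) Assertion (B) is not proved, because it is false. Under the same conditions, the ultimate bound on the weight error can be brought arbitrarily close to the norm of the ideal weight vector, but never below it. An example shows that (B) can fail for the state too.

The ingredients have earlier sources. The first step is the usual estimate for a non-vanishing perturbation \cite[Section 9.2]{Kh}. The comparison of two saturated controls on which it rests already occurs within Case (ii) of the proofs in \cite{MG,MG2}; the point here is that it settles the state bound by itself. The second step is the leakage argument of Ioannou and Kokotovic \cite{IK}, and leakage scaled by an error signal goes back to Narendra and Annaswamy \cite{NA}. The comparison of $\ln\cosh$ with the absolute value, and the quadratic form in the gains, come from \cite{Liu,MG}. That leakage biases weights towards zero is well known; see \cite[Remark 11]{VD} for a recent statement in RL. Osinenko et al.\ \cite{OYO} refuted a stability claim for a different RL scheme by prescribing the value function in advance, and the examples below use the same device.

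Section \ref{sec:problem} formulates the tracking problem, and Section \ref{sec:rl} recalls the critic and its update law. Section \ref{sec:stab} proves (A) and examines (B). Section \ref{sec:ex} gives examples and Section \ref{sec:concl} concludes. An elementary comparison lemma is proved in the appendix.

\section{Optimal Tracking with Input Constraints}\label{sec:problem}

\subsection{Problem Formulation}

The nominal plant is $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $|u_i|\le u_m$. The reference obeys $\dot x_d=H(x_d)$. With $e=x-x_d$ and $z=[e^T,x_d^T]^T$,
\begin{equation}\label{eq:sys}
\dot z=F(z)+G(z)u,\qquad
F=\begin{pmatrix}f(e+x_d)-H(x_d)\\ H(x_d)\end{pmatrix},\quad
G=\begin{pmatrix}g(e+x_d)\\0\end{pmatrix}.
\end{equation}
Theorem 4.1 of \cite{MG} concerns this nominal system. Plant uncertainty enters only through its known bound $d_M(z)>0$, which is included in the cost. All vector norms are Euclidean, and matrix norms are the induced ones.

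\begin{assumption}\label{as:reg}
The maps $f$ and $H$ are locally Lipschitz and vanish at the origin. The map $g$ is continuous and $\|g(x)\|\le g_M$ for all $x$.
\end{assumption}

These are the standing conditions of \cite{MG}, where continuity of $g$ is tacit and $\|F(z)\|\le L_f\|z\|$ is also used.

\subsection{Preliminaries}

Let $Q$ and $R=\diag(R_1,\dots,R_m)$ be positive definite, let $\gamma\ge0$, and put $q(z)=e^TQe+d_M^2(z)$. The cost is
\[
\int_0^\infty \exp(-\gamma t)\Big[q(z)+2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(\nu/u_m)\,d\nu\Big]dt .
\]
As in \cite{MG}, the optimal cost $V^*$ is taken to be a $C^1$ solution of the HJB equation
\begin{equation}\label{eq:hjb}
F^T\nabla V^*-\gamma V^*+q-2u_m^2\sum_{i=1}^mR_i\ln\cosh A_i=0,
\qquad A=\frac{R^{-1}G^T\nabla V^*}{2u_m}.
\end{equation}
In particular, $q$ is continuous. The optimal control is $u^*=-u_m\tanh A$, where scalar functions act on vectors componentwise. The expression $\ln(1-\tanh^2 x)$ of \cite{MG} is written as $-2\ln\cosh x$ throughout.

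\section{Background of the RL Controller}\label{sec:rl}

\subsection{Critic NN}

The regressor $\vartheta:\mathbb R^{2n}\to\mathbb R^N$ is of class $C^1$, with $\vartheta(0)=0$ and Jacobian $\nabla\vartheta$. One writes $V^*=W^T\vartheta+\varepsilon$, where $W$ is the constant ideal weight vector. Its estimate is $\hat W$, and the weight error is $\tilde W=W-\hat W$. The applied control and the HJB error are
\begin{align}
\hat u&=-u_m\tanh\tau,\qquad \tau=\frac{1}{2u_m}G^T\nabla\vartheta^T\hat W,\label{eq:u}\\
\hat e&=\hat W^T(\nabla\vartheta F-\gamma\vartheta)+q-2u_m^2\sum_{i=1}^m\ln\cosh\tau_i .\label{eq:e}
\end{align}

\subsection{Existing update law}

Define
\[
\phi=\nabla\vartheta(F+G\hat u)-\gamma\vartheta,\qquad
\varphi=\frac{\phi}{1+\|\phi\|^2},\qquad
\bar\phi=\frac{\phi}{(1+\|\phi\|^2)^2},\qquad
\mathcal B=\diag(\tanh^2\tau_i).
\]
The Lyapunov function chosen in \cite{MG} is $L_2=\frac12z^Tz$, so its gradient is $L_{2z}=z$. The switch $\Xi$ equals $0$ if $z^T(F+G\hat u)<0$, and equals $1$ otherwise. Given $\alpha,l,k_2>0$, $K_1\in\mathbb R^N$ and $K_2\in\mathbb R^{N\times N}$, the variable gain is $g_1=|\hat e|^{k_2}+l$, and the law \cite[Eq.~(35)]{MG} is
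\begin{equation}\label{eq:law}
\begin{split}
\dot{\hat W}={}&-\alpha g_1\bar\phi\,\hat e
+\frac\alpha2\,\Xi\,\nabla\vartheta G(I_m-\mathcal B)G^Tz
+\alpha g_1\big(K_1\varphi^T-K_2-p\,\bar\phi^T\big)\hat W,\\
p={}&u_m\nabla\vartheta G(\sgn\tau-\tanh\tau).
\end{split}
\end{equation}

This law is discontinuous. A \emph{solution} will mean a locally absolutely continuous pair $(z,\hat W)$ that satisfies \eqref{eq:sys} with $u=\hat u$, and \eqref{eq:law}, almost everywhere. Here $\sgn 0$ may take any value in $[-1,1]$, and $\Xi$ any value in $[0,1]$ where $z^T(F+G\hat u)=0$. Classical, Carath\'eodory and Filippov solutions are all included. The right-hand side is then an upper semicontinuous set-valued map with nonempty compact convex values. For such a map a solution exists from every initial point, and a maximal solution that stays bounded is defined for all $t\ge0$ \cite[\S7]{Fi}. Relations involving derivatives are understood almost everywhere.

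\section{Analysis of the Variable Gain Update Law}\label{sec:stab}

\subsection{Proof of Stability}

\begin{assumption}\label{as:lyap}
There is $\lambda>0$ such that $z^T(F+Gu^*)\le-\lambda\|z\|^2$ for all $z$.
\end{assumption}

This is Assumption 5 of \cite{MG}, namely $z^T(F+Gu^*)=-z^T\Lambda(z)z$ with $\Lambda$ positive definite, in the form in which it is used there. The proof in \cite{MG} treats $\lambda_{\min}(\Lambda)$ as a positive constant and divides by it to obtain the state bound. Section \ref{sec:ex2} shows that (A) is false if $\Lambda(z)$ is only positive definite pointwise.

\begin{assumption}\label{as:gain}
$K_2$ is symmetric and $\kappa\triangleq\lambda_{\min}\big(K_2-\frac14K_1K_1^T\big)>0$.
\end{assumption}

By the Schur complement criterion, this is exactly the condition, imposed after Eq.~(44) of \cite{MG}, that
$\left(\begin{smallmatrix}1&-K_1^T/2\\-K_1/2&K_2\end{smallmatrix}\right)$
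be symmetric and positive definite. The bounds on $\varepsilon$, $\vartheta$ and their gradients in Assumptions 3 and 4 of \cite{MG} will not be needed.

Put $b=\sqrt m\,u_mg_M$ and, for $\rho>0$,
\begin{equation}\label{eq:w}
w(\rho)=\max\left\{\frac1\kappa\Big(\max_{\|z\|\le\rho}q(z)+2mu_m^2\ln2\Big),\ \sqrt{\frac{b\rho}{l\kappa}}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reg}--\ref{as:gain} hold, and let $\alpha,l,k_2>0$. Then every maximal solution is bounded and defined for all $t\ge0$, and $L_{2z}=z$ and $\tilde W$ are UUB. More precisely, given $\rho>2b/\lambda$, $\eta>0$ and $a>0$, there is $T$ such that $\|z(0)\|,\|\hat W(0)\|\le a$ implies
\begin{equation}\label{eq:bounds}
\|z(t)\|\le\rho,\qquad \|\hat W(t)\|\le w(\rho)+\eta,\qquad
\|\tilde W(t)\|\le\|W\|+w(\rho)+\eta\qquad(t\ge T).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step (i): the state.}
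Both $\hat u$ and $u^*$ have entries in $[-u_m,u_m]$, so $\|G(\hat u-u^*)\|\le2b$. Hence
\[
z^T\dot z=z^T(F+Gu^*)+z^TG(\hat u-u^*)\le-\lambda\|z\|^2+2b\|z\| .
\]
Integration (Lemma \ref{lem} with $y=\|z\|$) gives, as long as the solution exists,
\begin{equation}\label{eq:z}
\|z(t)\|\le 2b/\lambda+a\exp(-\lambda t).
\end{equation}

\textbf{Step (ii): the weights.}
Since $\hat W^T\nabla\vartheta G=2u_m\tau^T$, the definitions give
\[
\hat e=\hat W^T\phi+q+2u_m^2\sum_i(\tau_i\tanh\tau_i-\ln\cosh\tau_i),\qquad
\hat W^Tp=2u_m^2\sum_i(|\tau_i|-\tau_i\tanh\tau_i).
\]
Adding these,
\[
\hat e+\hat W^Tp=\hat W^T\phi+r,\qquad r\triangleq q+2u_m^2\sum_i(|\tau_i|-\ln\cosh\tau_i).
\]
Here $0\le r\le q+2mu_m^2\ln2$, because $\frac12\exp|x|\le\cosh x\le\exp|x|$. Multiplying \eqref{eq:law} by $\hat W^T$ and writing $s=\varphi^T\hat W$, one therefore obtains
\[
\frac1\alpha\hat W^T\dot{\hat W}
=-g_1\big[s^2-sK_1^T\hat W+\hat W^TK_2\hat W+r\,\bar\phi^T\hat W\big]
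+\Xi\,u_m\tau^T(I_m-\mathcal B)G^Tz .
\]
As $s^2-sK_1^T\hat W\ge-\frac14(K_1^T\hat W)^2$, the first three terms in the bracket sum to at least $\kappa\|\hat W\|^2$. The entries of $(I_m-\mathcal B)\tau$ have modulus $|\tau_i|/\cosh^2\tau_i\le|\tau_i|/(1+\tau_i^2)\le\frac12$. Thus
\begin{equation}\label{eq:key}
\frac1\alpha\frac{d}{dt}\|\hat W\|^2\le-g_1\|\hat W\|\big(2\kappa\|\hat W\|-2r\|\bar\phi\|\big)+b\|z\| .
\end{equation}
Suppose that $\|z\|\le\sigma$ from time $t_0$ on. By \eqref{eq:w} and $\|\bar\phi\|\le\frac12$, the number $\delta=w(\sigma)$ satisfies
\begin{equation}\label{eq:delta}
2r\|\bar\phi\|\le\kappa\delta,\qquad b\|z\|\le l\kappa\delta^2\qquad(t\ge t_0).
\end{equation}
Whenever $\|\hat W\|>\delta$, the parenthesis in \eqref{eq:key} is then at least $\kappa\|\hat W\|$, and $g_1\ge l$ gives $\frac{d}{dt}\|\hat W\|^2\le-\alpha l\kappa(\|\hat W\|^2-\delta^2)$. By Lemma \ref{lem},
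\begin{equation}\label{eq:W}
\|\hat W(t)\|^2\le\delta^2+\|\hat W(t_0)\|^2\exp\big(-\alpha l\kappa(t-t_0)\big).
\end{equation}

Take first $t_0=0$ and $\sigma=2b/\lambda+a$. Then \eqref{eq:z} and \eqref{eq:W} bound all the solutions under consideration by one constant, so they exist for all $t\ge0$. Next take $\sigma=\rho$, and $t_0$ so large that the right side of \eqref{eq:z} is at most $\rho$. Then \eqref{eq:W} and $\|\tilde W\|\le\|W\|+\|\hat W\|$ give \eqref{eq:bounds}, with the same $T$ for all these solutions.
\end{proof}

\begin{remark}
The only properties of the variable gain and the switch used above are $g_1\ge l$ and $0\le\Xi\le1$. The same proof thus covers a constant learning rate, and also the law with its switched term deleted. The argument in \cite[Eqs.~(47)--(48)]{MG} substitutes an \emph{upper} bound for $g_1$, which is not valid where the factor multiplying $g_1$ is negative. The sharper radii derived there from that step are not part of the statement of the theorem, and are not claimed here.
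\end{remark}

\begin{remark}
The proof is short partly because the hypothesis inherited from \cite{MG} is strong. At $e=0$, Assumption \ref{as:lyap} reads $x_d^TH(x_d)\le-\lambda\|x_d\|^2$, so it admits only exponentially decaying references.
\end{remark}

\subsection{Size of the Residual Set}

\begin{proposition}\label{prop}
Let Assumptions \ref{as:reg} and \ref{as:lyap} hold, and let $\alpha,l>0$.
\begin{itemize}
\item[(a)] For no choice of $K_1$, $K_2$ and $k_2>0$ does $\|\tilde W\|$ have an ultimate bound smaller than $\|W\|$. In particular, \textnormal{(B)} fails whenever $W\ne0$.
\item[(b)] Every number larger than $\|W\|$ is an ultimate bound for $\|\tilde W\|$ for some gains satisfying Assumption \ref{as:gain}.
\item[(c)] Under Assumption \ref{as:gain}, every solution with $z(t)\to0$ has $\tilde W(t)\to W$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) At $(z,\hat W)=(0,0)$ one has $F=0$, $\hat u=0$ and $\phi=0$, so every term of \eqref{eq:sys} and \eqref{eq:law} vanishes. This point is a constant solution, and on it $\tilde W\equiv W$.

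(b) Fix $\rho>2b/\lambda$, and take $K_1=0$ and $K_2=\kappa I_N$. Then $w(\rho)\to0$ as $\kappa\to\infty$, and \eqref{eq:bounds} applies.

(c) The solution is bounded, hence Lipschitz in $t$. Since $\dot z$ is a continuous function of $(z,\hat W)$, it is uniformly continuous in $t$. Barbalat's lemma \cite[Lemma 8.2]{Kh} states that a uniformly continuous derivative of a convergent function tends to zero. Hence $\dot z\to0$, and $\phi=\nabla\vartheta\,\dot z-\gamma\vartheta\to0$. As $r$ is bounded, every $\delta>0$ satisfies \eqref{eq:delta} for some $t_0$, and therefore satisfies \eqref{eq:W}. Thus $\hat W\to0$.
\end{proof}

\begin{remark}
Large gains do confine $\tilde W$ to an arbitrarily small ball, but its centre is $W$: the critic weights are driven to zero. Part (c) shows that the obstruction is not peculiar to the initial condition used in (a). The proposition concerns the closed loop of Theorem 4.1 of \cite{MG}, which does not contain the probing signal added in the simulations there.
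\end{remark}

\section{Examples}\label{sec:ex}

Let $n=m=1$, $g\equiv1$, $u_m=2$ and $Q=R=\gamma=1$. Write $\sat x=\max\{-1,\min\{x,1\}\}$. In both examples the first component $F_1$ of $F$ satisfies $eF_1\le|e|$, so one may set
\[
d_M^2(z)=5+e^2-4eF_1(z)+8\ln\cosh e\ \ge\ 1 .
\]
Substitution shows that $V^*=5+2e^2$ solves \eqref{eq:hjb}, with $A=e$ and $u^*=-2\tanh e$. Under any admissible control $|e|$ grows at most linearly, so $\exp(-t)V^*\to0$, and the usual verification argument identifies $V^*$ as the optimal cost. Since $\tanh$ is increasing and concave on $[0,\infty)$ and $\tanh1>3/4$,
\begin{equation}\label{eq:sat}
\tfrac32\,e\sat e<2e\tanh e\qquad(e\ne0).
\end{equation}

Assumptions 3 and 4 of \cite{MG}, which bound $\varepsilon$, $\vartheta$ and their gradients, hold below on every compact set. They cannot be required globally, for any plant in the setting of \cite{MG}. Global bounds, together with $\|F\|\le L_f\|z\|$ and \eqref{eq:hjb}, would give $q=O(1+\|z\|)$, whereas $q\ge e^TQe$.

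\subsection{Failure of assertion (B)}

Take $f(x)=\sat x-x$ and $H(x_d)=-x_d$, so that $F_1=\sat(e+x_d)-e$. As $\sat$ is $1$-Lipschitz, \eqref{eq:sat} gives
\[
z^T(F+Gu^*)=-\|z\|^2+e\sat(e+x_d)-2e\tanh e\le-\|z\|^2+|e||x_d|\le-\tfrac12\|z\|^2 .
\]
Assumptions \ref{as:reg} and \ref{as:lyap} therefore hold.

For $\vartheta=e^2$, the ideal weight $W=2$ reproduces $u^*$ exactly. Even so, Proposition \ref{prop}(a) shows that no gains give $|\tilde W|$ an ultimate bound below $2$.

The regressor $\vartheta=\sin^2(\pi e)$ is a poor one, but the hypotheses allow it. Now $F$, $\vartheta$ and $\nabla\vartheta$ all vanish at $z_0=[1,0]^T$, so $(z_0,0)$ is a constant solution. Hence no gains give $\|z\|$ an ultimate bound below $1$. Since $(0,0)$ is also a solution, even the diameter of the residual set is at least $1$.

\subsection{Need for a uniform constant in Assumption \ref{as:lyap}}\label{sec:ex2}

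Take $f(x)=\frac12\sat x$ and $H(x_d)=-\frac12\sat x_d$, so that $F_1=\frac12[\sat(e+x_d)+\sat x_d]$. Put $v=\sat|x_d|\in[0,1]$. Then $|\sat(e+x_d)|\le\sat|e|+v$, and so
\[
z^TF\le\tfrac12e\sat e+|e|v-\tfrac12v^2\le\tfrac12e\sat e+\min\{|e|,e^2\}=\tfrac32e\sat e .
\]
By \eqref{eq:sat}, $z^T(F+Gu^*)<0$ when $e\neq0$. When $e=0$ it equals $-\frac12x_d\sat x_d$. Hence it has the form $-z^T\Lambda(z)z$, with $\Lambda(z)$ a positive multiple of the identity at each point.

For $\vartheta=x_d^2$, however, $\hat u\equiv0$ and $\dot x=\frac12\sat x$. Every solution with $x(0)\ne0$ is then unbounded. Pointwise positivity of $\Lambda$ is thus not enough for (A).

\section{Conclusion}\label{sec:concl}

Under the uniform Lyapunov condition and the gain condition used in \cite{MG}, ultimate boundedness for the variable gain law follows from two scalar inequalities. Saturation bounds the state, and leakage bounds the weights. The gains cannot make the residual set arbitrarily small about the origin, since the best ultimate bound they can approach for the weight error is $\|W\|$. A guarantee of convergence to a small neighbourhood of nonzero ideal weights would need a further ingredient, such as a probing signal or recorded data.

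\section{Appendix}

\begin{lemma}\label{lem}
Let $y\ge0$ be locally absolutely continuous on an interval starting at $t_0$, and let $c\ge0$ and $\mu>0$. If $\dot y\le-\mu(y-c)$ at almost every time at which $y>c$, then $y(t)\le c+y(t_0)\exp(-\mu(t-t_0))$.
\end{lemma}

\begin{proof}
The function $h=\max\{y-c,0\}$ is locally absolutely continuous. At an interior zero it has a minimum, so its derivative there vanishes if it exists. Hence $\dot h\le-\mu h$ almost everywhere, and $\exp(\mu t)h(t)$ is non-increasing. Finally, $y\le c+h$ and $h(t_0)\le y(t_0)$.
\end{proof}

\end{document}
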